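\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label={\textnormal{(\alph*)}},leftmargin=*,nosep}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\hD}{\widehat\Delta}

\title{When is a characteristic root of maximal multiplicity dominant?\\
A classification for single-delay linear retarded systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a scalar linear retarded equation with one delay, a characteristic root of maximal multiplicity is known to be dominant. This paper settles the corresponding question for real $n\times n$ systems $x'(t)=A_0x(t)+A_1x(t-\tau)$ with $\rank A_1\le r$, where $1\le r\le n$. The maximal multiplicity is $n(r+1)-r(r-1)/2$, and a root of this multiplicity is dominant if and only if $r=1$ or $(n,r)$ is $(2,2)$ or $(3,2)$. We also show that, uniformly for $2\le r\le n$, the spectral abscissa exceeds such a root by $\bigl(\log(r!\,r^{n-r})-\frac12\log n+O(1)\bigr)/\tau$.
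\end{abstract}

\section{Introduction}

A feedback loop with a delay usually has infinitely many characteristic roots and only finitely many adjustable gains. Assigning a few roots is therefore useful only if the others are known to stay on their left. For background on time-delay systems we refer to \citet{Hale} and \citet{Michiels}.

The systems studied here are
\begin{equation}\label{Syst}
x'(t)=A_0x(t)+A_1x(t-\tau),\qquad \rank A_1\le r,
\end{equation}
where $A_0,A_1$ are real $n\times n$ matrices, $1\le r\le n$, and $\tau>0$. They describe plants with $r$ inputs under delayed state feedback. The characteristic function of \eqref{Syst} is
\begin{equation}\label{Delta}
\Delta(s)=\det(s\id-A_0-A_1e^{-s\tau}).
\end{equation}
The system is exponentially stable exactly when its \emph{spectral abscissa} $\gamma_0=\max\{\Real s:\Delta(s)=0\}$ is negative.

\begin{defn}
A root $s_0$ of $\Delta$ is \emph{dominant} if $\Real s_0=\gamma_0$. It is \emph{strictly dominant} if, in addition, no other root has real part $\gamma_0$.
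\end{defn}

The principle that a real root of high multiplicity should be dominant is called \emph{multiplicity-induced dominance} (MID). It goes back to low-order examples of \citet{Pinney}. For scalar retarded equations of order $n$ with one delay, which have the same characteristic functions as \eqref{Syst} with $r=1$, the maximal multiplicity is $2n$, and a real root of this multiplicity is strictly dominant. This was stated in \citet{Source} and proved for all $n$ in \citet[Theorem~3.1]{JDE}. Later works treat neutral equations \citep{Kummer}, intermediate multiplicities \citep{Over}, and first-order scalar equations with two delays \citep{Fueyo}.

The proof for $n=2$ in \citet{Source} writes the characteristic function in the form \eqref{Delta} and bounds its roots through the spectral radius of $A_0+A_1e^{-s\tau}$. The matrix $A_1$ there has rank one, although the spectral radius bound holds in any rank. One may thus wonder whether dominance is due to the single delay or to the rank. We ask the following.
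\begin{enumerate}[label={\textbf{(Q\arabic*)}}]
\item What is the maximal multiplicity of a characteristic root of a real system \eqref{Syst}?
\item For which pairs $(n,r)$ is a root of this multiplicity dominant?
\item When it is not, how far to its right does the spectrum extend?
\end{enumerate}
Theorem~\ref{Main} answers the first two questions exactly and the third up to an error $O(1/\tau)$. Beyond rank one, dominance holds in just two cases, $(n,r)=(2,2)$ and $(3,2)$. We are not aware of earlier work on (Q2) or (Q3) for $r\ge2$.

The upper bound in (Q1) is the classical one of \citet[Part Three, Problem~206.2]{Polya}; see \citet{Codim} for its role in delay equations. The extremal characteristic functions are remainders of Hermite--Pad\'e approximations to the exponential, and formula \eqref{Hermite} below is Hermite's. For three exponentials and essentially equal degrees, \citet{KVW} and \citet{Stahl} showed that the rescaled zeros of the remainder accumulate on arcs off the imaginary axis. This foreshadows the failure of MID for $r=2$ and large $n$, but it gives neither the threshold nor estimates uniform in $r$.

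Section~\ref{SecLow} treats the two exceptional cases. Section~\ref{SecMain} states and proves the main result, and Section~\ref{SecEx} applies it to a stabilization problem.

\section{Motivating example: Rank two in low dimension}\label{SecLow}

Let $\mathcal P_{n,r}$ be the space spanned by the monomials $z^jw^k$ with $j+k\le n$ and $k\le r$. Let $\mathcal F_{n,r}$ be the set of its elements in which $z^n$ has coefficient $1$. We write such an element as $f(z,w)=\sum_{k=0}^rp_k(z)w^k$. The substitution $z=\tau(s-s_0)$ gives
\begin{equation}\label{Normal}
\tau^n\Delta(s_0+z/\tau)=f(z,e^{-z}),\qquad f(z,w)=\det(z\id-\widehat A_0-w\widehat A_1)\in\mathcal F_{n,r},
\end{equation}
where $\widehat A_0=\tau(A_0-s_0\id)$ and $\widehat A_1=\tau e^{-s_0\tau}A_1$. Section~\ref{SecMain} shows that, for $(n,r)=(2,2)$ and $(3,2)$, the root $s_0$ has maximal multiplicity exactly when $f$ equals, respectively,
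\begin{align*}
f_{2,2}&=z^2-5z+\tfrac{17}2-4(z+2)w-\tfrac12w^2,\\
f_{3,2}&=z^3-12z^2+\tfrac{117}2z-\tfrac{225}2+12(z^2+4z+10)w-\tfrac32(z+5)w^2.
\end{align*}
The corresponding Taylor expansions are
\begin{equation}\label{Taylor}
f_{2,2}(z,e^{-z})=\tfrac1{30}z^5+O(z^6),\qquad f_{3,2}(z,e^{-z})=\tfrac1{1680}z^8+O(z^9).
\end{equation}

\begin{thm}\label{Low}
The origin is a strictly dominant root of $f_{2,2}(z,e^{-z})$ and of $f_{3,2}(z,e^{-z})$.
\end{thm}

We use the delay-sweeping method of \citet{Walton} and follow the roots of $Q_\theta(z)=f(z,e^{-\theta z})$ as $\theta$ goes from $0$ to $1$. Every root that enters the right half-plane will turn out to be absorbed by the multiple root at $\theta=1$.

\begin{lem}\label{Cross}
Let $\theta\in[0,1]$. If $f=f_{2,2}$, then $Q_\theta$ has no nonzero imaginary root. If $f=f_{3,2}$, it has nonzero imaginary roots only for $\theta=0$ and $\theta=2\pi/\sqrt{105}$. These roots are $\pm i\sqrt{105}$, and they are simple.
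\end{lem}

\begin{proof}
Suppose that $z$ is imaginary, $|w|=1$, and $p_0+p_1w+p_2w^2=0$. Conjugation gives $\bar p_0w^2+\bar p_1w+\bar p_2=0$. Eliminating $w^2$, we get $U_0+U_1w=0$, where $U_0=|p_0|^2-|p_2|^2$ and $U_1=\bar p_0p_1-\bar p_1p_2$. Hence $U_0^2=|U_1|^2$. For $f_{2,2}$,
\[
U_0=z^4-8z^2+72,\qquad U_1=-4(z^3+7z^2+18z+18),\qquad U_0^2-|U_1|^2=z^8,
\]
which proves the first claim. For $f_{3,2}$,
\begin{gather*}
U_0=-z^6+27z^4-720z^2+12600,\\
U_1=-12(z^5+16z^4+115z^3+465z^2+1050z+1050),\\
U_0^2-|U_1|^2=z^8(z^2+105)(z^2-15).
\end{gather*}
So a nonzero imaginary root is $z=i\omega$ with $\omega^2=105$. As $f_{3,2}(z,1)=z(z^2+105)$, the roots of $f_{3,2}(i\omega,\cdot)$ are $1$ and $p_0/p_2$. The second is not on the unit circle, because $U_0>0$. Thus $\theta\sqrt{105}\in2\pi\mathbb Z$, and $2\pi<\sqrt{105}<4\pi$ leaves the two stated values of $\theta$. For these values, $Q_\theta'(i\omega)=-210-\theta(105-12\omega^2+45i\omega)\ne0$.
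\end{proof}

\begin{proof}[Proof of Theorem~\ref{Low}]
Let $\kappa z^D$ be the leading term in \eqref{Taylor}. Put $\beta=\partial_wf(0,1)$, which is $-9$ for $f_{2,2}$ and $105$ for $f_{3,2}$. Uniformly in $\theta\in[0,1]$,
\begin{equation}\label{Split}
Q_\theta(z)/z=\kappa z^{D-1}(1+O(z))+(1-\theta)(\beta+O(z))\qquad(z\to0).
\end{equation}
In particular, the origin is a simple root of $Q_\theta$ for $\theta<1$.

Let $N(\theta)$ be the number of roots of $Q_\theta$ with positive real part. These roots are bounded uniformly in $\theta$. On $[0,1)$, the number $N$ can therefore change only at the values listed in Lemma~\ref{Cross}, and by at most $2$ at each. For $f_{2,2}$ we have $Q_0=z(z-9)$, so $N=1$ on $[0,1)$. For $f_{3,2}$ we have $N(0)=0$, so $N\le4$ on $[0,1)$.

By \eqref{Split} and Rouch\'e's theorem, as $\theta\to1^-$ there are $D-1$ roots of $Q_\theta$ asymptotic to the solutions of $\kappa z^{D-1}=-(1-\theta)\beta$. For $f_{2,2}$, one of these solutions is positive. For $f_{3,2}$, four of them have arguments $\pm\pi/7$ and $\pm3\pi/7$. In both cases, all roots of $Q_\theta$ with positive real part thus tend to $0$. A root of $Q_1$ with positive real part would persist for $\theta$ near $1$, so there is none. Lemma~\ref{Cross} excludes nonzero imaginary roots of $Q_1$.
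\end{proof}

\section{Main result}\label{SecMain}

For $0\le k\le r$ let $m_k=n+1-k$, and put
\[
D=D(n,r)=\sum_{k=0}^rm_k-1=n(r+1)-\frac{r(r-1)}2 .
\]
Define
\begin{equation}\label{Hermite}
\hD_{n,r}(z)=\frac1{2\pi i}\oint g(u)\,du,\qquad g(u)=\frac{n!\,e^{zu}}{u^{n+1}}\prod_{l=1}^r\Bigl(1+\frac ul\Bigr)^{-m_l},
\end{equation}
where the contour winds once around the poles $0,-1,\dots,-r$.

\begin{thm}\label{Main}
Let $1\le r\le n$, $\tau>0$, and $s_0\in\mathbb R$, and let $\Delta$ be the characteristic function of \eqref{Syst}.
\begin{enumerate}
\item Every root of $\Delta$ has multiplicity at most $D$. The number $s_0$ is a root of multiplicity $D$ if and only if
\begin{equation}\label{Max}
\tau^n\Delta(s_0+z/\tau)=\hD_{n,r}(z)\quad\text{for all }z\in\mathbb C.
\end{equation}
There exist real matrices $A_0,A_1$ with $\rank A_1=r$ for which \eqref{Max} holds.
\item Under \eqref{Max}, the root $s_0$ is dominant if and only if
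\begin{equation}\label{List}
r=1\qquad\text{or}\qquad(n,r)\in\{(2,2),(3,2)\}.
\end{equation}
In these cases it is strictly dominant.
\item Under \eqref{Max}, and uniformly for $2\le r\le n$,
\begin{equation}\label{Excess}
\tau(\gamma_0-s_0)=\log(r!\,r^{n-r})-\tfrac12\log n+O(1).
\end{equation}
Moreover, as $n\to\infty$, uniformly in the same range, the number of roots with real part greater than $s_0$, counted with multiplicity, is $(1+o(1))\,n\,r!\,r^{n-r}/\pi$.
\end{enumerate}
\end{thm}

\begin{cor}\label{Trace}
Every system \eqref{Syst} satisfies
\begin{equation}\label{TraceBound}
\gamma_0\ge\frac{\tr A_0}n-\frac1\tau\sum_{l=1}^r\frac{n+1-l}l ,
\end{equation}
and any root of multiplicity $D$, real or not, equals the right-hand side. In the cases \eqref{List}, the bound is attained for every value of $\tr A_0$. Among all real systems with one delay, the largest multiplicity of a dominant root is $5$ in dimension two and $8$ in dimension three.
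\end{cor}

The rest of this section contains the proofs. All implied constants are absolute.

\subsection{Maximal multiplicity}

Near the pole $-k$, the integrand in \eqref{Hermite} is
\begin{equation}\label{Local}
g(v-k)=c_k\,(n-k)!\,e^{-kz}\,\frac{e^{zv}}{v^{m_k}}\prod_{l\ne k}\Bigl(1+\frac v{l-k}\Bigr)^{-m_l},
\qquad
c_k=\frac{n!\prod_{l=1}^rl^{m_l}}{(n-k)!\prod_{l\ne k}(l-k)^{m_l}},
\end{equation}
where $l\neq k$ ranges over $\{0,\dots,r\}$. The residue is $p_k(z)e^{-kz}$, where $p_k$ is a real polynomial of degree $n-k$ with leading coefficient $c_k$, and $c_0=1$. Hence $\hD_{n,r}(z)=f_{n,r}(z,e^{-z})$ with $f_{n,r}=\sum_kp_kw^k\in\mathcal F_{n,r}$. Put
\[
\lambda_l=\log\frac l{l-1},\qquad L=\sum_{l=2}^rm_l\lambda_l=\log(r!\,r^{n-r}).
\]
From the identity
\[
\Bigl|\frac{c_{k+1}}{c_k}\Bigr|=(n-k)\prod_{l\ge k+2}\Bigl(\frac{l-k}{l-k-1}\Bigr)^{m_l}\prod_{l<k}\Bigl(\frac{k-l}{k+1-l}\Bigr)^{m_l}
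\]
and the fact that $m_l$ decreases, we obtain
\begin{equation}\label{Ratios}
|c_1|=ne^L,\qquad \Bigl|\frac{c_{k+1}}{c_k}\Bigr|\le\frac{|c_1|}{(k+1)^{n+2-k}}\le\frac{|c_1|}8\quad(1\le k<r).
\end{equation}

We must realize $f_{n,r}$ as a determinant with real matrices and the right rank. The next lemma adapts the construction of \citet{Dixon}; see \citet{Plestenjak} for a recent construction of representations of minimal size.

\begin{lem}\label{Realize}
Let $f\in\mathcal F_{n,r}$ be real and irreducible over $\mathbb C$, with infinitely many real zeros. Then $f=\det(z\id-\widehat A_0-w\widehat A_1)$ for some real $n\times n$ matrices with $\rank\widehat A_1\le r$.
\end{lem}

\begin{proof}
All spaces in this proof are real. Let $Z$ be the real zero set of $f$. By B\'ezout's theorem, a polynomial vanishing at infinitely many points of $Z$ is a multiple of $f$. The elements of $\mathcal Q=w\mathcal P_{n-2,r-1}$ have degree less than $n$, so none except $0$ vanishes on $Z$. There is therefore a finite set $X\subset Z$ such that restriction to $X$ is a bijection from $\mathcal Q$ onto $\mathbb R^X$.

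Let $V$ and $W$ consist of the elements of $\mathcal P_{n-1,r}$ and $\mathcal P_{n,r}$, respectively, that vanish on $X$. Counting the monomials outside $\mathcal Q$ gives $\dim V=n$ and $\dim W=n+r+1$. The space $\mathcal P_{n-1,r-1}$ has codimension $n-r$ in $\mathcal P_{n-1,r}$, so we can choose a subspace $V_1\subset V\cap\mathcal P_{n-1,r-1}$ of dimension $r$. We claim that
\[
W=\mathbb Rf\oplus V\oplus wV_1 .
\]
The three spaces lie in $W$ and their dimensions add up to $\dim W$. Suppose that $cf+v+wv_1=0$. The coefficient of $z^n$ gives $c=0$. Then $wv_1=-v$ has degree less than $n$, so it belongs to $\mathcal Q$. It vanishes on $X$, hence it is zero. This proves the claim.

Let $\mathbf v$ be a column whose entries form a basis of $V$. Since $zV\subset W$, we have $z\mathbf v\equiv(\widehat A_0+w\widehat A_1)\mathbf v$ modulo $f$, with real matrices such that the entries of $\widehat A_1\mathbf v$ lie in $V_1$. Thus $\rank\widehat A_1\le r$. As $\mathbf v$ vanishes at only finitely many points of $Z$, the polynomial $\det(z\id-\widehat A_0-w\widehat A_1)$ is a multiple of $f$. Both belong to $\mathcal F_{n,r}$, so they are equal.
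\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}(a)]
Write $\partial=d/dz$ and allow complex coefficients. The map $f\mapsto f(z,e^{-z})$ identifies $\mathcal P_{n,r}$ with the solution space of $\prod_{k=0}^r(\partial+k)^{m_k}y=0$, an equation of order $D+1$. A nonzero solution vanishes at any point to order at most $D$, and the solutions vanishing to order at least $D$ at $0$ form a line. Computing \eqref{Hermite} on a large circle gives
\[
\hD_{n,r}(z)=\frac{n!}{D!}\Bigl(\prod_{l=1}^rl^{m_l}\Bigr)z^D+O(z^{D+1}).
\]
With \eqref{Normal}, this proves the first two assertions.

Suppose that $f_{n,r}$ is the product of two polynomials of total degrees $n_1,n_2\ge1$ and of degrees $r_1,r_2$ in $w$. Then $n_1+n_2=n$ and $r_1+r_2=r$, and we may assume $r_1\ge1$. The multiplicity bound for the two factors gives $D\le D(n_1,r_1)+D(n_2,r_2)$. This is impossible, because
\[
D-D(n_1,r_1)-D(n_2,r_2)=(n_1-r_1)r_2+n_2r_1>0 .
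\]
So $f_{n,r}$ is irreducible. Next, by \eqref{Ratios},
\[
\lim_{z\to+\infty}z^{-n}f_{n,r}(z,-2z/c_1)=\sum_{k=0}^rc_k(-2/c_1)^k\le-1+\sum_{k\ge2}2^k8^{1-k}=-\tfrac13 .
\]
The monic polynomial $f_{n,r}(\cdot,w)$ therefore takes a negative value, and has a real root, for all $w$ in some interval. Lemma~\ref{Realize} and \eqref{Normal} now provide $A_0$ and $A_1$. The rank of $A_1$ is exactly $r$, since $c_r\ne0$.
\end{proof}

\subsection{Dominance}

The following lemma is a form of the Gauss--Lucas theorem. Such statements are classical \citep{Levin}, and \citet{Kharitonov} used the idea to obtain necessary conditions for stabilization by delayed feedback.

\begin{lem}\label{GL}
Let $r\ge1$ and $f\in\mathcal F_{n,r}$. Assume that $Q(z)=f(z,e^{-z})$ has no root with $\Real z>\gamma$.
\begin{enumerate}
\item If $\Real z\ge\gamma$ and $Q(z)\ne0$, then $\Real(Q'(z)/Q(z))\ge-r/2$.
\item The function $(1+\partial/r)^{m_r}Q$ comes from an element of $\mathcal F_{n,r-1}$ and has no root with $\Real z>\gamma$.
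\end{enumerate}
\end{lem}

\begin{proof}
Fix $x>\gamma$. Since $Q(z)\sim z^n$ at infinity in the half-plane $\Real z\ge x$, the function $\Theta(z)=e^{-r(z-x)}\overline{Q(2x-\bar z)}/Q(z)$ is analytic and bounded there. It has modulus $1$ on the boundary, hence at most $1$ inside. On the boundary, the inward derivative of $\log|\Theta|$ is $-r-2\Real(Q'/Q)$, which is thus nonpositive. This proves (a), the case $\Real z=\gamma$ following by continuity.

By (a), $Q+Q'/r$ has no root with $\Real z>\gamma$. The operator $1+\partial/r$ preserves the class $\mathcal F_{n,r}$ and acts on the coefficient of $e^{-rz}$ as $\partial/r$. Applying it $m_r$ times proves (b).
\end{proof}

We also need estimates for the coefficients $p_k$ of $f_{n,r}$. Put
\[
\mu_k=\sum_{l\ne k}\frac{m_l}{l-k},\qquad \sigma_k=\sum_{l\ne k}\frac{m_l}{(l-k)^2}.
\]

\begin{lem}\label{Est}
Let $n\ge5$, $0\le k\le r$, $d=n-k$, and $\eta=z-\mu_k\neq0$.
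\begin{enumerate}
\item If $d/|\eta|\le t<1$, then $\displaystyle\Bigl|\frac{p_k(z)}{c_k\eta^d}-1\Bigr|\le\exp\Bigl(\frac{\sigma_kt^2}{2(1-t)}\Bigr)-1$.
\item If $|\eta|\ge8n$, then $\displaystyle p_k(z)=c_k\eta^d\exp\Bigl(\binom d2\frac{\sigma_k}{\eta^2}+O\Bigl(\frac{n^4}{|\eta|^3}\Bigr)\Bigr)$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{Local}, $p_k=c_k\,d!\,P_d$, where
\[
\sum_{j\ge0}P_jv^j=\exp\Bigl(\eta v+\sum_{j\ge2}\frac{\rho_j}jv^j\Bigr),\qquad \rho_j=\sum_{l\ne k}\frac{m_l}{(k-l)^j},\qquad|\rho_j|\le\rho_2=\sigma_k\le4n .
\]
Let $b_j$ be the Taylor coefficients of $\exp(\sum_{j\ge2}\rho_jv^j/j)$. Then $d!\,P_d=\sum_{j=0}^d\frac{d!}{(d-j)!}b_j\eta^{d-j}$. The left-hand side of (a) is thus at most $\sum_{j\ge1}|b_j|t^j\le\exp(\sigma_k\sum_{j\ge2}t^j/j)-1$, which proves (a).

For (b), differentiation of the generating function gives
\[
(j+1)P_{j+1}=(\eta+\varepsilon_j)P_j,\qquad\varepsilon_j=\sum_{i=1}^j\rho_{i+1}\frac{P_{j-i}}{P_j},
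\]
as long as $P_j\ne0$. Let $q=2n/|\eta|\le\frac14$ and $j<d$. If $|P_{i-1}|\le q|P_i|$ for $1\le i\le j$, then $|\varepsilon_j|\le4nq/(1-q)\le|\eta|/2$, and so $|P_j|\le q|P_{j+1}|$. Since $P_0=1$, these bounds hold for all $j<d$ by induction. It follows that $\varepsilon_j=\sigma_kj/\eta+O(nq^2)$. Substituting this in $d!\,P_d=\prod_{j<d}(\eta+\varepsilon_j)$ gives (b).
\end{proof}

\begin{lem}\label{RankTwo}
For $n\ge5$, the function $\hD_{n,2}$ has a root with $\Real z\ge\log\frac{2^n}{6n}>0$.
\end{lem}

\begin{proof}
For $r=2$ we have $|c_1|=n2^{n-1}$, $|c_2|=n(n-1)/4$, and
\[
(\mu_0,\mu_1,\mu_2)=\bigl(\tfrac{3n-1}2,\,-2,\,-\tfrac{3n+1}2\bigr),\qquad
(\sigma_0,\sigma_1,\sigma_2)=\bigl(\tfrac{5n-1}4,\,2n,\,\tfrac{5n+1}4\bigr).
\]
Let $z=x+iy$ lie in the rectangle $\mathcal R$ given by $0\le x\le n$ and $n^2\le y\le n^2+10$. In Lemma~\ref{Est}(a) take $t=(n-k)/n^2$. The three exponents are then at most $4/25$, so the three relative errors are at most $0.18$. Since $|z-\mu_2|/|z+2|\le1+3/(2n)$, we also have
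\[
\Bigl|\frac{p_2(z)e^{-z}}{c_1(z+2)^{n-1}}\Bigr|\le1.18\,e^{3/2}\,\frac{n-1}{2^{n+1}n^2}<0.02 .
\]
On $\mathcal R$, the equation $\hD_{n,2}(z)=0$ is therefore equivalent to $e^z=G(z)$, where
\[
G(z)=-\frac{p_1+p_2e^{-z}}{p_0}=-c_1\frac{(z+2)^{n-1}}{(z-\mu_0)^n}\cdot\frac{1+\delta_1(z)}{1+\delta_0(z)},\qquad|\delta_0|,|\delta_1|\le\tfrac15 .
\]

Both $x+2$ and $\mu_0-x$ lie in $[0,3n/2]$. Hence $|(z+2)/(z-\mu_0)|^n$ lies between $e^{-9/(8n)}>\frac34$ and $e^{9/(8n)}<\frac43$. As $n^2\le|z+2|\le\frac32n^2$, we get
\[
1<\frac{2^n}{6n}\le|G|\le\frac{2^n}n<e^n .
\]
Up to sign and an additive constant, the argument of $(z+2)^{n-1}/(z-\mu_0)^n$ is
\[
(n-1)\arctan\frac{x+2}y+n\arctan\frac{\mu_0-x}y\in\Bigl[0,\frac{\mu_0+2}n\Bigr]\subset[0,1.8].
\]
So $\arg G$ varies on $\mathcal R$ by at most $1.8+4\arcsin\frac15<3$. Since $2\pi+3<10$, some continuous branch of $\log G$ maps $\mathcal R$ into itself. Brouwer's theorem provides a fixed point. It is a root of $\hD_{n,2}$, and its real part is $\log|G|$.
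\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}(b)]
Strict dominance in the cases \eqref{List} follows from \citet[Theorem~3.1]{JDE} and Theorem~\ref{Low}.

By \eqref{Hermite}, $(1+\partial/r)^{m_r}\hD_{n,r}=\hD_{n,r-1}$. Lemma~\ref{GL}(b) then shows that dominance for $(n,r)$ implies dominance for $(n,r-1)$. It suffices to exclude $(3,3)$ and the pairs $(n,2)$ with $n\ge4$. Lemma~\ref{RankTwo} covers $n\ge5$. In the two remaining cases we contradict Lemma~\ref{GL}(a) with $\gamma=0$.

The residues \eqref{Local} give
\[
f_{4,2}=z^4-22z^3+210z^2-1014z+\tfrac{4125}2-32(z^3+6z^2+36z+60)w-3\bigl(z^2+13z+\tfrac{95}2\bigr)w^2 .
\]
Take $z=i\omega$ with $\omega=5\pi$, so that $e^{-z}=-1$ and $246<\omega^2<247$. Then
\begin{align*}
\hD_{4,2}&=(\omega^4-399\omega^2+3840)+i\omega(99-10\omega^2),\\
\hD_{4,2}'+\hD_{4,2}&=(\omega^4-243\omega^2+2304)+i\omega(18\omega^2-177).
\end{align*}
These numbers lie in the open third and first quadrants, respectively. Hence $\Real(\hD_{4,2}'/\hD_{4,2})<-1$, and $0$ is not dominant.

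Similarly,
\[
f_{3,3}=z^3-13z^2+\tfrac{403}6z-\tfrac{1214}9+18\bigl(z^2+3z+\tfrac{17}2\bigr)w-\tfrac92(z+4)w^2-\tfrac19w^3 .
\]
Take $z=i\omega$ with $\omega=4\pi$, so that $e^{-z}=1$ and $157<\omega^2<158$. At this point $\hD_{3,3}=z(z^2+5z+\frac{350}3)$ and $\hD_{3,3}'=-z(15z+35)$. Therefore
\[
\Real\frac{\hD_{3,3}'}{\hD_{3,3}}=-\frac{\frac{12250}3+40\omega^2}{(\omega^2-\frac{350}3)^2+25\omega^2}<-\frac{10363}{5714}<-\frac32 ,
\]
and again $0$ is not dominant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Trace}]
Apply Lemma~\ref{GL}(b) to $\tau^n\Delta(z/\tau)$, successively with $r,r-1,\dots,1$. The result is the polynomial $\prod_{l=1}^r(1+\partial/l)^{m_l}\det(z\id-\tau A_0)$. Its roots have real parts at most $\tau\gamma_0$, and their mean is $\tau\tr A_0/n-\mu_0$. This is \eqref{TraceBound}.

The proof of Theorem~\ref{Main}(a) shows that \eqref{Max} holds at any complex root $s_0$ of multiplicity $D$. Since $p_0=z^n-n\mu_0z^{n-1}+\dotsb$, we get $\tau(\tr A_0-ns_0)=n\mu_0$, as claimed. The remaining statements follow from parts (a) and (b) of the theorem, with $D(2,2)=5$, $D(3,2)=8$, and $D(3,3)=9$.
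\end{proof}

\subsection{The rightmost roots}

From now on $2\le r\le n$. We write $z=L+\zeta$ and $\xi=\Real\zeta$. The next lemma explains the role of $L$: when $\xi\ge0$, certain translations and reflections to the left do not increase $|g|$. The reflection is suggested by the symmetrization about the midpoint of the delay interval in \citet{Source}.

\begin{lem}\label{Fold}
Away from the poles, the integrand in \eqref{Hermite} has the following properties.
\begin{enumerate}
\item If $\Real u\le0$, then $\displaystyle|g(u-1)|\le e^{-\xi}\Bigl(\frac{1+|u|^2/4}{1+|u|^2}\Bigr)^{(n-1)/2}|g(u)|$.
\item Let $a=\Real u+\frac12\in[0,\frac12]$ and $\tilde u=-1-\bar u$. Then
\[
|g(\tilde u)|\le e^{-2a\xi-(n-1)\delta(u)}|g(u)|,\qquad\delta(u)=2a\log2-\log\Bigl|\frac{u+2}{\tilde u+2}\Bigr| .
\]
Moreover $\delta(u)\ge0$, with strict inequality if $a>0$ and $u\ne0$.
\end{enumerate}
\end{lem}

\begin{proof}
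We have
\[
\frac{g(u-1)}{g(u)}=e^{-\zeta}\,\frac{u(u+1)}{(u-1)^{n+1}}\Bigl(1+\frac ur\Bigr)^{n-r}\prod_{l=2}^r\Bigl(1+\frac ul\Bigr).
\]
If $\Real u\le0$, then $|u|$, $|u+1|$, and $(1+|u|^2)^{1/2}$ are at most $|u-1|$, and $|1+u/l|^2\le1+|u|^2/4$ for $l\ge2$. This gives (a).

For (b), note that $\tilde u=u-2a$, $|\tilde u|=|u+1|$, and $|\tilde u+1|=|u|$. Thus
\[
\log\Bigl|\frac{g(\tilde u)}{g(u)}\Bigr|=-2a\xi+\log\Bigl|\frac u{u+1}\Bigr|-\sum_{l=2}^rm_l\Bigl(2a\lambda_l-\log\Bigl|\frac{u+l}{\tilde u+l}\Bigr|\Bigr).
\]
The second term is nonpositive. Each bracket in the sum is nonnegative, because
\[
\log\Bigl|\frac{u+l}{\tilde u+l}\Bigr|\le\log\frac{l-\frac12+a}{l-\frac12-a}\le2a\lambda_l ,
\]
the last step by convexity in $a$. For $a>0$, equality in both steps forces $\Imag u=0$ and $a=\frac12$, that is, $u=0$. Keeping only the term $l=2$ proves (b).
\end{proof}

We first exclude roots with $\zeta=O(n)$. In this range the terms $p_ke^{-kz}$ can cancel, so we work with the integral.

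\begin{lem}\label{Inner}
Fix $K>0$. For all sufficiently large $n$ and all $2\le r\le n$, the function $\hD_{n,r}$ has no root with $|\zeta|\le Kn$ and $\xi\ge-\log n$.
\end{lem}

\begin{proof}
Suppose that such roots exist along a sequence with $n\to\infty$. We may assume that $\zeta/n\to\zeta_*$, with $\Real\zeta_*\ge0$, and that $r\to r_*\in\{2,3,\dots,\infty\}$. Let $H=\{\Real u\ge-\frac12\}$. With local branches of the logarithms, $\frac1n\log(g/n!)$ converges locally uniformly near $H\setminus\{0\}$ to
\[
\Phi(u)=\zeta_*u-\log u-\log(u+1)+\sum_{l=2}^{r_*}\Bigl(\lambda_lu-\log\Bigl(1+\frac ul\Bigr)\Bigr),
\]
since the terms of the sum are locally $O(l^{-2})$. Put $h=\Real\Phi$.

\emph{Step 1: there is exactly one saddle point in $H$.} On $H$ we have $\Real\frac1{u+l}\le\frac1{l-1/2}<\lambda_l$ for $l\ge2$. Hence
\[
\Real\Phi'(u)\ge\log2-\frac23-\Real\Bigl(\frac1u+\frac1{u+1}\Bigr).
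\]
The last term vanishes on $\partial H$ and tends to $0$ at infinity. So $\Real\Phi'$ has a positive lower bound on $\partial H$ and on the part of $H$ outside a large disc. By the argument principle, $\Phi'$ has as many zeros as poles in $H$. It thus has a single zero $u_*$, which is simple and satisfies $\Real u_*>-\frac12$. Put $h_*=h(u_*)$.

\emph{Step 2: an arc around the origin.} Follow the two paths of steepest descent of $h$ from $u_*$. They stay away from $0$, where $h\to+\infty$. Outside a large disc, $\Imag\Phi'$ is bounded on $H$, so there they move to the left with bounded slope. They therefore remain bounded while in $H$. As there is no other critical point, both reach $\partial H$. Together they form a simple analytic arc $\Gamma$, and $h<h_*$ on $\Gamma\setminus\{u_*\}$.

Let $R$ be the domain bounded by $\Gamma$ and the open segment $S\subset\partial H$ between its endpoints. We claim that $0\in R$. Otherwise $h$ is harmonic on $\overline R$. Its maximum there exceeds $h_*$, since one direction of ascent at $u_*$ points into $R$. The maximum is then attained on $S$, which contradicts $\Real\Phi'>0$ on $S$.

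\emph{Step 3: a contour around all the poles.} Define a continuous map $T:\mathbb C\to H$ as the identity on $H$ and by
\[
T(x+iy)=-\operatorname{dist}(x,\mathbb Z)+iy\qquad(x\le-\tfrac12).
\]
Since $T(-k)=0$, the open set $\Omega=T^{-1}(R\cup S)$ contains every pole of $g$. It lies in a horizontal half-strip along which $g$ decays, so $2\pi i\,\hD_{n,r}(z)=\int_{\partial\Omega}g\,du$. Let $\Gamma_1=\Gamma\cap\{\Real u\le0\}$, and let $\Gamma_2$ be its image under $u\mapsto\tilde u$. The boundary $\partial\Omega$ consists of $\Gamma$ and of arcs contained in $\Gamma_2$ and in the translates $\Gamma_1-k$ and $\Gamma_2-k$, $k\ge1$.

\emph{Step 4: the arc $\Gamma$ dominates.} The function $\log g$ has a nondegenerate critical point $u_n\to u_*$. After a small deformation of $\Gamma$ near $u_*$, the saddle point method gives
\[
\Bigl|\int_\Gamma g\,du\Bigr|\sim|g(u_n)|\Bigl(\frac{2\pi}{n|\Phi''(u_*)|}\Bigr)^{1/2}=n!\,e^{n(h_*+o(1))}.
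\]
On the compact set $\Gamma_1$ we have $h-\delta<h_*$, because $\delta(u_*)>0$ if $u_*\in\Gamma_1$. Since $e^{-\xi}\le n$, Lemma~\ref{Fold}(b) gives $|g|\le n!\,e^{n(h_*-\varepsilon)}$ on $\Gamma_2$, for some $\varepsilon>0$ and all large $n$. The sets $\Gamma_1$, $\Gamma_2$ and their translates stay away from $0$. By Lemma~\ref{Fold}(a), each unit translation to the left therefore multiplies $|g|$ by at most $e^{-\varepsilon n}$, after reducing $\varepsilon$ if necessary. So $\partial\Omega\setminus\Gamma$ contributes at most $n!\,e^{n(h_*-\varepsilon+o(1))}$. Hence $\hD_{n,r}(z)\ne0$ for large $n$, a contradiction.
\end{proof}

For larger $\zeta$, only the first two terms of $\hD_{n,r}$ matter.

\begin{lem}\label{Outer}
There is an absolute constant $K$ such that, as $n\to\infty$, uniformly for $2\le r\le n$, $|\zeta|\ge Kn$, and $\xi\ge-\log n$,
\begin{equation}\label{TwoTerms}
\frac{\hD_{n,r}(z)}{p_0(z)}=1\pm\frac n\zeta\exp\Bigl(-\zeta+\frac{\alpha}\zeta+\frac b{\zeta^2}+O\Bigl(\frac{n^4}{|\zeta|^3}\Bigr)+o(1)\Bigr).
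\end{equation}
The sign and the real numbers $\alpha,b$ depend only on $(n,r)$, with $\alpha=O(n^2)$ and $n^3/4\le b=O(n^3)$.
\end{lem}

\begin{proof}
Put $\nu_k=L-\mu_k$. Then
\[
\nu_0=-n+\sum_{l=2}^rm_l\Bigl(\lambda_l-\frac1l\Bigr)\in[-n,0],\qquad
\nu_1=n+1-\sum_{l=2}^rm_l\Bigl(\frac1{l-1}-\lambda_l\Bigr)\in[0,n+1].
\]
Apply Lemma~\ref{Est}(b) with $\eta=\zeta+\nu_k$ for $k=0,1$, and use $|c_1|=ne^L$. Expanding in $1/\zeta$ shows that $p_1e^{-z}/p_0$ has the form of the second term in \eqref{TwoTerms}, with
\[
\alpha=(n-1)\nu_1-n\nu_0,\qquad b=\frac{n^2}2(\sigma_1-\sigma_0)+\frac n2(\nu_0^2-\nu_1^2)+O(n^2).
\]
Here $\sigma_1-\sigma_0=1+\sum_{l\ge2}m_l((l-1)^{-2}-l^{-2})\ge3n/4$. Also $2\lambda_l\le\frac1l+\frac1{l-1}$, so $\nu_0+\nu_1\le1$ and $\nu_1^2-\nu_0^2\le2n+1$. The bounds on $\alpha$ and $b$ follow for large $n$.

It remains to show that $\sum_{k\ge2}|p_ke^{-kz}|=o(|p_1e^{-z}|)$. Let $\varrho=n/|\zeta|\le1/K$ and $M_k=\varrho\max_{|v|=\varrho}|g(v-k)|$, so that $|p_ke^{-kz}|\le M_k$. By \eqref{Local}, Lemma~\ref{Est}(b), and Stirling's formula,
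\[
M_1\le|c_1e^{-z}|\,(n-1)!\,\varrho^{1-n}e^{n+O(n/K)}=O(\sqrt n)\,e^{O(n/K)}\,|p_1e^{-z}| .
\]
For $k\ge1$, Lemma~\ref{Fold}(a) with $|u|\ge\frac12$ gives $M_{k+1}\le n\,(17/20)^{(n-1)/2}M_k$. The claim follows if $K$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}(c)]
We may assume that $n$ is large, since finitely many pairs $(n,r)$ do not affect \eqref{Excess}. Fix a sufficiently large $K$.

\emph{Upper bound.} Consider a root with $\xi\ge-\log n$. By Lemma~\ref{Inner}, $|\zeta|>Kn$, so the second term in \eqref{TwoTerms} has modulus $1$. We use $\Real\zeta^{-1}=\xi/|\zeta|^2$ and $\Real\zeta^{-2}=(2\xi^2-|\zeta|^2)/|\zeta|^4$, and we absorb the error $O(n^4/|\zeta|^3)$ into $b/|\zeta|^2$. With an absolute constant $C$, this gives
\[
0\le\log\frac n{|\zeta|}-\xi+C\frac{n^2|\xi|}{|\zeta|^2}-\frac{n^3}{8|\zeta|^2}+o(1).
\]
If $\xi\ge0$, the right-hand side is at most $-\log K+o(1)$, which is impossible. Hence $|\xi|\le\log n$. Writing $|\zeta|=n^{3/2}t$, we obtain
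\[
\xi\le-\frac12\log n-\log t-\frac1{16t^2}+o(1)\le-\frac12\log n+O(1).
\]

\emph{Lower bound.} Let $\zeta=-\frac12\log n+in^{3/2}+v$, with $v$ in a fixed disc. The right-hand side of \eqref{TwoTerms} becomes $1+Be^{-v}(1+o(1))$, where $B$ does not depend on $v$ and $\log|B|=-b/n^3+o(1)=O(1)$. If the disc is large enough, Rouch\'e's theorem gives a root at $v=\log(-B)+o(1)$. This proves \eqref{Excess}.

\emph{Number of roots.} Put $Y=|c_1|/n^2\ge2^{n-1}/n$. By \citet[Part Three, Problem~206.2]{Polya}, the strip $|\Imag z|\le2Y$ contains at most $2rY/\pi+D=o(|c_1|)$ roots. For $|z|\ge Y$, Lemma~\ref{Est}(a) and the bound $\mu_k=O(n^2)$ give $p_k=c_kz^{n-k}(1+o(1))$, uniformly in $k$. The function $k\mapsto(n+2-k)\log(k+1)$ is concave, so it is at least $3\log n$ on $[1,n-1]$ for large $n$. By \eqref{Ratios}, $|c_{k+1}/c_k|\le Y/n$ for $k\ge1$. Therefore
\[
\frac{\hD_{n,r}(z)}{p_0(z)}=1+\frac{c_1e^{-z}}z\,(1+o(1))\qquad(|z|\ge Y,\ \Real z\ge-1).
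\]
By Rouch\'e's theorem, away from the boundary of this region the roots are simple and correspond one-to-one, within distance $o(1)$, to the solutions of $ze^z=-c_1$. These solutions form two conjugate chains. Their real parts are $\log|c_1/z|$, and consecutive imaginary parts differ by $2\pi+o(1)$. The number of roots with positive real part is thus $(1+o(1))|c_1|/\pi$, and $|c_1|=n\,r!\,r^{n-r}$.
\end{proof}

\section{Illustrative example}\label{SecEx}

The polynomial $f_{2,2}$ is realized by
\[
\widehat A_0=\frac12\begin{pmatrix}5&3\\-3&5\end{pmatrix},\qquad
\widehat A_1=\frac12\begin{pmatrix}13&-3\\21&-5\end{pmatrix}.
\]
Take $\tau=1$ and the plant matrix $A_0=\widehat A_0-\frac14\id$, whose eigenvalues are $\frac94\pm\frac32i$. By \eqref{TraceBound}, every $A_1$ of rank at most one gives $\gamma_0\ge\frac14$. No delayed state feedback through a single input can therefore stabilize this plant. With two inputs, the choice $A_1=e^{-1/4}\widehat A_1$ makes $-\frac14$ a strictly dominant root of multiplicity $5$. By \eqref{TraceBound} again, no real matrix $A_1$ gives a smaller spectral abscissa. More generally, every exponentially stable planar system \eqref{Syst} satisfies $\tau\tr A_0<5$, and the constant $5$ cannot be lowered.

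The same design rule is unsafe for larger plants. With $n=10$, $r=2$, and $\tau=1$, Lemma~\ref{RankTwo} shows that placing a root of maximal multiplicity $29$ at $-\frac14$ creates another root with real part at least $\log\frac{1024}{60}-\frac14>2.5$.

\end{document}
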